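\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Two-Step Difference-in-Differences with a Misclassified Treatment: A Short Proof and a Corrected Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Negi and Negi (2022), the asymptotic normality of their two-step difference-in-differences estimators under endogenous one-sided misclassification. A single argument covers panels and repeated cross sections, and consistency needs no separate proof. The tools are Taylor's inequality, the law of large numbers, and the central limit theorem. The variance obtained from the definitions in the original appendix is incorrect, as a counterexample shows, so we prove the theorem with corrected components. We also state the regularity conditions that the original proof uses tacitly, and derive the required behavior of the first step from primitive conditions.
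\end{abstract}

\section{Introduction}

Surveys often record program participants as non-participants. If such errors are related to the evolution of outcomes, a difference-in-differences (DID) regression on recorded participation need not recover the average treatment effect on the treated (ATT). \citet{nn22}, henceforth NN, address this by fitting a partial observability probit and substituting the fitted probability of true treatment into the DID regression. Their main result (their Theorem 2) is that the resulting first-differenced (FD) and pooled least squares (POLS) estimators are asymptotically normal around the ATT.

NN give four arguments, one for consistency and one for normality in each sampling design. Each takes limits term by term through a sample projection matrix, with regressors that depend on both the fitted probability and an estimated covariate mean. We replace them with one argument of about a page, based on three observations. First, the estimated mean only changes the basis of the regressors, so it can be removed from the regression exactly. Second, every remaining sample moment is the average of a quadratic in the fitted probability, so one Taylor bound handles all of them. Third, the two sampling designs differ only by a scalar weight in a population identity.

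Our statement departs from NN's in two respects. The variance keeps its displayed form, but its components have to be corrected. With NN's definitions the formula depends on the common time trend, although the estimator does not, so that version cannot be proved (Proposition \ref{p:false}). In addition, we list the moment, rank, and first-step conditions that NN leave implicit. The model is not narrowed: both designs, heterogeneous effects, and endogenous misclassification are retained, and normality of the outcome error is dropped.

Section \ref{s:lit} reviews earlier work. Section \ref{s:model} sets out the model and the first step. Section \ref{s:sol} states the theorem and the counterexample, and Section \ref{s:end} concludes. Proofs are in the Appendix.

\section{Related Literature}\label{s:lit}

The partial observability probit is due to \citet{poirier}. \citet{ndt} use it to correct for endogenous misreporting and establish asymptotic normality of the cross-sectional estimator on which NN build. \citet{dk} study misclassified DID designs through partial identification. NN's paper has since been published in revised form \citep{nn25}. We have not seen the proofs in that version, and our comparisons and corrections refer only to the August 2022 text.

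The ingredients of our proof are classical. Expanding the least squares formula in a first-step estimate is the generated regressor method of \citet{pagan} and \citet{mt}; see also \citet[Appendix 6A]{wooldridge}. The weight for repeated cross sections appears in \citet{abadie}, and identity \eqref{e:fw} is a population form of the theorem of \citet{fw}. Our contribution is the reduction of NN's two estimators to a single such expansion, together with the correction it yields.

Another standard route stacks all estimating equations into one method of moments problem \citep{newey,nm}. \citet{gp} treat centering at an estimated mean in this way. That route requires a preliminary consistency argument, a uniform law of large numbers for the Jacobian, and inversion of the stacked system. Our analysis of the second step needs none of these and invokes no theorem on two-step estimators.

\section{DID with Covariates and a Latent Treatment}\label{s:model}

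Covariates are row vectors. Let $D^*$ be true treatment status, $D$ its recorded version, $R=(1,X)$ the covariates with an intercept, and $Z$ the predictors of correct classification. The treatment model is
\[
D^*=\mathbf 1\{R\gamma+U\ge0\},\qquad D=D^*\cdot\mathbf 1\{Z\alpha+V\ge0\}.
\]
Put $\mu=\E(X|D^*=1)$, $\mathring X=X-\mu$, $\mathring R=(1,\mathring X)$, and $e_1=(1,0,\ldots,0)'$. We write $\E_N$ for the average over the $N$ observations.

\begin{assumption}[\textbf{Outcome equation}]\label{a:y}
For $t=0,1$, with $\theta=(\tau,\kappa')'$,
\[
Y_t=\mathring R(\eta_1+t\delta)+D^*\mathring R(\eta_2+t\theta)+\xi_t,\qquad \E[\xi_t|X,D^*]=0.
\]
\end{assumption}

This is NN's equation (15). It expresses conditional parallel trends with linear conditional means, and $\tau$ is the ATT.

\begin{assumption}[\textbf{Sampling}]\label{a:s}
Units are i.i.d. Either i) (panel) we observe $(Y_0,Y_1,X,Z,D)$, or ii) (repeated cross sections) we observe $(Y,T,X,Z,D)$, where $T\in\{0,1\}$, $\lambda=\mathbb P(T=1)\in(0,1)$, $Y=Y_T$, and the law of $(Y,D^*,X)$ given $T=t$ is the population law of $(Y_t,D^*,X)$.
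\end{assumption}

Under ii), $T$ is independent of $(X,D^*)$. Let $\xi=\xi_1-\xi_0$ under i) and $\xi=\xi_T$ under ii).

\begin{assumption}[\textbf{Errors}]\label{a:e}
The pair $(U,V)$ is standard bivariate normal with correlation $\rho$ and is independent of $(R,Z)$. The error $\xi$ is independent of $(R,Z)$ and has finite variance $\sigma^2$.
\end{assumption}

Dependence between $\xi$ and $V$ is allowed. NN further take $(\xi,U,V)$ to be jointly normal, which we do not need.

Write $p=\Phi(R\gamma)=\E(D^*|X)$, and abbreviate the normal density $\phi(R\gamma)$ to $\phi$. Then $\E p>0$ and $\E[p\mathring X]=\E[D^*\mathring X]=0$. As in NN, let $\Gamma$ be the residual from projecting $p\mathring R'$ on $\mathring R$:
\[
\Gamma=p\mathring R'-\E[p\mathring R'\mathring R]\,\E[\mathring R'\mathring R]^{-1}\mathring R',\qquad \Omega_\Gamma=\E[\Gamma\Gamma'].
\]
By construction,
\begin{equation}\label{e:gam}
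\E[\Gamma\mathring R]=0,\qquad \E[\Gamma p\mathring R]=\Omega_\Gamma.
\end{equation}

\paragraph{Common notation for the two designs} Define the following.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Panel & Repeated cross sections\\
\midrule
$y$ & $Y_1-Y_0$ & $Y$\\
$K$ & $\mathring R$ & $(\mathring R,T\mathring R)$\\
$\beta$ & $(\delta',\theta')'$ & $(\eta_1',\delta',\eta_2',\theta')'$\\
$m$ & $\mathring R\theta$ & $\mathring R(\eta_2+T\theta)$\\
$w$ & $1$ & $T/\lambda-(1-T)/(1-\lambda)$\\
\bottomrule
\end{tabular}
\end{center}
For scalar $z$ let $H(z)=(K,zK)$, so that $y=H(D^*)\beta+\xi$. Put $u=\xi+(D^*-p)m$. In both designs,
\begin{equation}\label{e:model}
y-H(z)\beta=u-(z-p)m,\qquad \E[u|K]=0,\qquad \E[wm|X]=\mathring R\theta.
\end{equation}
For repeated cross sections the last equality uses $\E w=0$ and $\E[wT]=1$.

\subsection{Partial Observability Probit}

Let $\omega=(\gamma,\alpha,\rho)$ and $F_\omega=F(R\gamma,Z\alpha;\rho)$, where $F$ is the standard bivariate normal distribution function. The first-step estimator $\hat\omega=(\hat\gamma,\hat\alpha,\hat\rho)$ maximizes $\E_N\ell_\omega$, where
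\[
\ell_\omega=D\log F_\omega+(1-D)\log(1-F_\omega).
\]
Throughout, $a\simeq b$ means $a-b=o_p(N^{-1/2})$.

\begin{assumption}[\textbf{Regularity}]\label{a:r}
a) $\E\|X\|^4<\infty$, and $\E[\mathring R'\mathring R]$ and $\Omega_\Gamma$ are nonsingular. b) $\hat\gamma-\gamma\simeq\E_N\zeta$ for a mean zero, square integrable function $\zeta$ of one observation.
\end{assumption}

NN do not list these conditions. However, their variance formula contains both inverses and fourth-order moments of $X$, and their proof takes the usual limit theory for $\hat\gamma$ as given. Conditions of this kind cannot be avoided. If the slopes in $\gamma$ vanish, then $\Omega_\Gamma=0$. If $Z$ contains $R$ and its other entries have zero coefficients, the two probit indices can be exchanged without changing the likelihood. The next result derives part b) from the customary conditions.

\begin{proposition}\label{p:mle}
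Let Assumptions \ref{a:s} and \ref{a:e} hold and let $\E\|(R,Z)\|^4<\infty$. Suppose the likelihood is maximized over a compact set $\Theta\subset\{|\rho|<1\}$ with the true value $\omega_0$ in its interior, and that no other $\omega\in\Theta$ has $F_\omega=F_{\omega_0}$ almost surely. Let $s=\nabla\ell_{\omega_0}$ and suppose $\mathcal I=\E[ss']$ is nonsingular. Then Assumption \ref{a:r}b) holds with $\zeta$ equal to the $\gamma$-block of $\mathcal I^{-1}s$.
\end{proposition}

\section{Two-Step Estimator}\label{s:sol}

Set $\hat p=\Phi(R\hat\gamma)$, $\hat\mu=\E_N[\hat pX]/\E_N\hat p$, and $\hat R=(1,X-\hat\mu)$. NN regress $y$ on $(\hat R,\hat p\hat R)$ in a panel, and on $(\hat R,T\hat R,\hat p\hat R,\hat pT\hat R)$ with repeated cross sections. The last block of coefficients, $\hat\theta$, is their $\hat\theta^{2S}_{FD}$ or $\hat\theta^{2S}_{POLS}$, respectively. The ATT estimator is
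\[
\hat\tau=\E_N[\hat p\hat R]\,\hat\theta/\E_N\hat p=e_1'\hat\theta.
\]
To state the limit, define
\[
c=\Omega_\Gamma e_1\frac{\mathring X\kappa}{\E p},\qquad g=w\Gamma u,\qquad
h=pc+\E\big[(c-\Gamma\mathring R\theta)\phi R\big]\zeta.
\]
The vector $g$ comes from the regression error, and $h$ comes from estimating $\mu$ and $\gamma$. Let $M_1=0$, $M_2=gg'$, and $M_3=hh'+gh'+hg'$. For $j=1,2,3$, put $\Omega_{j\theta}=\E M_j$ in a panel. With repeated cross sections, put $\Omega_{j\pi}=\lambda\E[TM_j]$ and $\Omega_{j\eta}=(1-\lambda)\E[(1-T)M_j]$. The zero term is kept to match NN's numbering.

\begin{theorem}[Limit distribution of the two-step estimators]\label{t:main}
Under Assumptions \ref{a:y}--\ref{a:r}, in either design,
\begin{equation}\label{e:main}
\hat\theta-\theta\simeq\Omega_\Gamma^{-1}\E_N[g+h].
\end{equation}
Hence $\hat\theta$ is consistent and $\sqrt N(\hat\theta-\theta)\overset d\to N(0,\mathcal V)$, where $\mathcal V$ is
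\begin{align*}
\mathcal V_{FD}&=\Omega_\Gamma^{-1}(\Omega_{1\theta}+\Omega_{2\theta}+\Omega_{3\theta})\Omega_\Gamma^{-1}\quad\text{or}\\
\mathcal V_{POLS}&=\Omega_\Gamma^{-1}\bigg\{\sum_{j=1}^3\Big(\frac{\Omega_{j\pi}}{\lambda}+\frac{\Omega_{j\eta}}{1-\lambda}\Big)\bigg\}\Omega_\Gamma^{-1},
\end{align*}
according to the design. In particular,
\[
\sqrt N(\hat\tau-\tau)\overset d\to N\big(0,\ \E(\mathring R|D^*=1)\,\mathcal V\,\E(\mathring R|D^*=1)'\big).
\]
\end{theorem}

\subsection{Why Must the Variance Be Corrected?}

Our $\Omega_{2\theta}$ agrees with NN's. Their appendix differs in three places.
\begin{enumerate}
\item It sets $\Omega_{1\theta}=\E[\Gamma\Gamma'(\mathring R\delta)^2]$, and similarly $\Omega_{1\pi}=\lambda\E[\Gamma\Gamma'\{\mathring R(\eta_1+\delta)\}^2]$ and $\Omega_{1\eta}=(1-\lambda)\E[\Gamma\Gamma'(\mathring R\eta_1)^2]$. The terms to which these variances are assigned are identically zero, because they contain the sample residual from regressing $\mathring R$ on $\hat R$.
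\item Its $\Omega_{2\pi}$ and $\Omega_{2\eta}$ are $\lambda$ and $1-\lambda$ times ours.
\item Its third components are not given explicitly. They stand for the limiting variance of a remainder that is linear in $\theta$, $\eta_2+\theta$, or $\eta_2$. The covariance of that remainder with the second term is not considered, whereas our $M_3$ includes it.
\end{enumerate}

\begin{proposition}\label{p:false}
Under Assumptions \ref{a:y}--\ref{a:r}, let $\eta_1=\eta_2=\theta=0$ and $\delta=de_1$ for a scalar $d$. With repeated cross sections, let $T$ be independent of $(X,\xi)$. Put $\nu=e_1'\Omega_\Gamma^{-1}e_1>0$. The asymptotic variances of $\sqrt N(\hat\tau-\tau)$ for FD and POLS are
\[
\sigma^2\nu\qquad\text{and}\qquad\frac{\sigma^2\nu}{\lambda(1-\lambda)},
\]
whereas NN's definitions give $(\sigma^2+d^2)\nu$ and $(2\sigma^2+d^2)\nu$.
\end{proposition}

The failure can also be seen without any limit theory. Changing $d$ moves only the FD intercept or the POLS coefficient on $T$, so the law of $\hat\tau$ does not depend on $d$. The example permits jointly normal errors and therefore lies within NN's model. Their empirical two-step estimate is reported with a bootstrap standard error, which does not use the formula.

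\section{Conclusion}\label{s:end}

Once the estimated centering is treated as a change of basis, one expansion gives the limit distribution of both of NN's estimators. Their conclusion that the estimators are consistent and asymptotically normal stands. The variance should be computed from \eqref{e:main}, since the 2022 formula can be too large or too small.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
\section{Proofs}

The proof of Theorem \ref{t:main} uses only the following lemma. The two propositions are proved afterwards.

\begin{lemma}\label{l:taylor}
Let $q(z)=a_0+a_1z+a_2z^2$, where the column vectors $a_j$ are square integrable functions of one observation. Under Assumptions \ref{a:s} and \ref{a:r},
\[
\E_Nq(\hat p)\simeq\E_Nq(p)+\E[\dot q(p)\phi R]\,\E_N\zeta,\qquad\text{where }\dot q=dq/dz.
\]
In particular $\E_Nq(\hat p)=\E q(p)+O_p(N^{-1/2})$.
\end{lemma}

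\begin{proof}
The second derivatives of $\Phi$ and $\Phi^2$ are at most $1$ in absolute value, so
\[
\|q(\hat p)-q(p)-\dot q(p)\phi R(\hat\gamma-\gamma)\|\le(\|a_1\|+\|a_2\|)\|R\|^2\,\|\hat\gamma-\gamma\|^2.
\]
The factor $(\|a_1\|+\|a_2\|)\|R\|^2$ is integrable by Cauchy--Schwarz, so the right side averages to $O_p(N^{-1})$. Now apply the law of large numbers to $\dot q(p)\phi R$ and use $\hat\gamma-\gamma\simeq\E_N\zeta=O_p(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Every polynomial used below has coefficients bounded by a constant times $\|R\|^2+\|R\||\xi|$. This is square integrable, so Lemma \ref{l:taylor} applies.

\emph{Step 1: a population identity.} Write $H=H(p)$ and $Q=\E[H'H]$. In a panel, $Q$ has leading block $\E[\mathring R'\mathring R]$ with Schur complement $\Omega_\Gamma$. With repeated cross sections it is, after reordering, the Kronecker product of that matrix with $\E[(1,T)'(1,T)]$. Thus $Q$ is nonsingular.

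Let $L$ select the last block, so that $L\beta=\theta$. The entries of $w\Gamma$ are linear combinations of those of $H$, say $w\Gamma=AH'$ with $A$ constant. By \eqref{e:gam}, and by $\E w=0$ and $\E[wT]=1$ for repeated cross sections, $AQ=\E[w\Gamma H]=\Omega_\Gamma L$. Therefore
\begin{equation}\label{e:fw}
LQ^{-1}H'=\Omega_\Gamma^{-1}w\Gamma.
\end{equation}

\emph{Step 2: the regression centered at $\mu$.} Let $\tilde\beta$ be the least squares coefficient of $y$ on $H(\hat p)$, with last block $\tilde\theta=(\tilde\tau,\tilde\kappa')'$. By the lemma, $\hat Q=\E_N[H(\hat p)'H(\hat p)]\overset p\to Q$. So, with probability tending to one, $\hat Q$ is invertible and \eqref{e:model} gives
\[
\tilde\beta-\beta=\hat Q^{-1}\E_Nq(\hat p),\qquad q(z)=H(z)'\{u-(z-p)m\}.
\]
Here $q(p)=H'u$ and $\dot q(p)=(0,K)'u-H'm$. Since $\E[u|K]=0$, we have $\E q(p)=0$ and $\E[\dot q(p)\phi R]=-\E[H'm\phi R]$. The lemma yields
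\[
\tilde\beta-\beta\simeq Q^{-1}\big\{\E_N[H'u]-\E[H'm\phi R]\,\E_N\zeta\big\}=O_p(N^{-1/2}).
\]
Multiply by $L$, and use \eqref{e:fw} and $\E[wm|X]=\mathring R\theta$:
\begin{equation}\label{e:reg}
\tilde\theta-\theta\simeq\Omega_\Gamma^{-1}\big\{\E_Ng-\E[\Gamma\mathring R\theta\,\phi R]\,\E_N\zeta\big\}.
\end{equation}

\emph{Step 3: recentering.} Since $\mathring R=\hat R+(0,\hat\mu-\mu)$, replacing $\mathring R$ by $\hat R$ leaves the span of each block of regressors unchanged and shifts only that block's first coefficient. Thus, exactly,
\[
\hat\theta-\tilde\theta=e_1(\hat\mu-\mu)\tilde\kappa=e_1\,\E_N[\hat p\mathring X]\,\frac{\tilde\kappa}{\E_N\hat p}.
\]
By the lemma and Step 2, $\tilde\kappa/\E_N\hat p\overset p\to\kappa/\E p$. Applying the lemma to $z\mathring X'$, which has mean zero at $z=p$, gives
\begin{equation}\label{e:cen}
\hat\theta-\tilde\theta\simeq\Omega_\Gamma^{-1}\big\{\E_N[pc]+\E[c\,\phi R]\,\E_N\zeta\big\}.
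\end{equation}

Adding \eqref{e:reg} and \eqref{e:cen} proves \eqref{e:main}. The vector $g+h$ has mean zero and finite variance $\E[M_1+M_2+M_3]$, so the central limit theorem gives the limit of $\hat\theta$. The POLS form follows from $\E M_j=\E[TM_j]+\E[(1-T)M_j]$. Finally, $\hat\tau-\tau=e_1'(\hat\theta-\theta)$ and $\E(\mathring R|D^*=1)=e_1'$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:mle}]
This is the classical likelihood argument, once the derivatives are dominated. Put $r=\|(R,Z)\|\ge1$, and let $C$ denote constants that depend only on $\Theta$. Let $f_\omega$ be the bivariate normal density with mean $(R\gamma,Z\alpha)$, unit variances, and correlation $\rho$. The likelihood of one observation is $P_\omega=\int_{\mathcal A}f_\omega$, where $\mathcal A$ is the positive quadrant if $D=1$ and its complement if $D=0$. Either set contains a unit square with a corner at the origin, so $P_\omega\ge e^{-Cr^2}$.

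The function $\log f_\omega(v)$ is a quadratic polynomial in $(v,R,Z)$ with coefficients smooth in $\omega$. Hence
\[
\|\nabla^jf_\omega(v)\|\le C(r+\|v\|)^{2j}f_\omega(v),\qquad j=1,2,
\]
which also permits differentiation under the integral. For a large constant $b$, we have $f_\omega(v)\le Ce^{-\|v\|^2/16}$ whenever $\|v\|>br$. That region therefore contributes at most $Ce^{-b^2r^2/32}$ to $\int_{\mathcal A}\|\nabla^jf_\omega\|$. Fix $b$ large enough that this is at most $CP_\omega$. The rest of $\mathcal A$ contributes at most $Cr^{2j}P_\omega$. Thus $\|\nabla^jP_\omega\|\le Cr^{2j}P_\omega$, and uniformly on $\Theta$,
\[
|\ell_\omega|+\|\nabla\ell_\omega\|\le Cr^2,\qquad\|\nabla^2\ell_\omega\|\le Cr^4.
\]

We use the uniform law of large numbers \citep[Lemma 2.4]{nm}: if a function of i.i.d.\ data is continuous in a parameter on a compact set and has an integrable envelope, then its mean is continuous and its sample mean converges to it uniformly in probability. The bounds above make this applicable to $\ell_\omega$ and $\nabla^2\ell_\omega$.

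By Jensen's inequality and the identification condition, $\omega_0$ is the unique maximizer of $\E\ell_\omega$. Hence $\hat\omega\overset p\to\omega_0$. The probabilities of $D=0$ and $D=1$ sum to one, and differentiating this identity once and twice gives $\E s=0$ and $\E\nabla^2\ell_{\omega_0}=-\mathcal I$. With probability tending to one, $\hat\omega$ lies in an open ball around $\omega_0$ contained in $\Theta$. Integrating the Hessian along the segment between them gives
\[
0=\E_N\nabla\ell_{\hat\omega}=\E_Ns-\{\mathcal I+o_p(1)\}(\hat\omega-\omega_0).
\]
Since $\E\|s\|^2<\infty$, it follows that $\hat\omega-\omega_0\simeq\mathcal I^{-1}\E_Ns$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:false}]
Here $h=0$ and $g=w\Gamma\xi$, so Theorem \ref{t:main} gives the variance $\sigma^2\nu\,\E w^2$. We have $\E w^2=1$ in a panel and $\E w^2=1/\{\lambda(1-\lambda)\}$ with repeated cross sections.

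Under NN's definitions the third components vanish because $\theta=\eta_2=0$. The others are
\[
\Omega_{1\theta}=\frac{\Omega_{1\pi}}{\lambda}=d^2\Omega_\Gamma,\qquad\Omega_{1\eta}=0,\qquad
\Omega_{2\theta}=\frac{\Omega_{2\pi}}{\lambda}=\frac{\Omega_{2\eta}}{1-\lambda}=\sigma^2\Omega_\Gamma.
\]
Substitution gives $(\sigma^2+d^2)\nu$ and $(2\sigma^2+d^2)\nu$.
\end{proof}

\end{document}
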